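# Counting Assignments in Recursive SHACL: Containment and Validation under Bounded Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** SHACL is the W3C language for validating RDF graphs. When shapes are recursive, a graph may admit many assignments of shapes to nodes, and the brave and cautious semantics ask whether some or all of them meet the targets. Under brave semantics, containment is undecidable and validation is NP-hard. We show that both obstacles disappear when the number of assignments is bounded. We work over finite graphs and in the fragment ZADEC, which omits only sequence paths, transitive paths and property pair order. Our main theorem is that one can decide whether a polynomial identity between the assignment counts of arbitrary recursive documents holds on all graphs. As a consequence, brave containment is decidable whenever the containing document has boundedly many faithful assignments. Linearly many already make it undecidable. We also prove that every fixed document with boundedly many faithful assignments admits brave validation in polynomial time. The same argument shows that disjoint classes of finite structures, each defined in two-variable logic with counting using auxiliary relations, are separable in polynomial time.

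## 1. Introduction

An RDF graph carries no schema of its own. The *Shapes Constraint Language* (SHACL) [14] supplies one in the form of a *document*, a set of *shapes*, each pairing a constraint with the target nodes that must satisfy it. The *validation* problem asks whether a graph conforms to a document. The *containment* problem asks whether every graph that conforms to one document conforms to another. It has to be solved whenever a document is to be simplified or replaced without rejecting existing data.

Shapes may refer to each other cyclically, and the specification leaves the meaning of such cycles open. Corman, Reutter and Savković [7] interpret them through *assignments* of shapes to nodes. An assignment is *faithful* if it agrees with all constraints and meets all targets. Assignments may be total or partial, and validation may be brave or cautious [3]. Pareti, Konstantinidis and Mogavero [17] study the four resulting semantics. They reduce containment of non-recursive documents to satisfiability, using the fact that exactly one assignment agrees with the constraints of such a document. They leave recursive containment and cautious satisfiability open, expecting both to be undecidable even in small fragments.

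Oudshoorn, Ortiz and Šimkus [16] confirmed this expectation for brave-total containment. They recover decidability by moving to the well-founded semantics, in a language without cardinality constraints. Brave validation is also hard, being NP-complete for some fixed documents [7, 2]. We are not aware of a decision procedure for containment in recursive documents with inverse paths, constants and cardinality constraints under any of these semantics.

In this article we keep the four semantics of [17] and consider the *number* of assignments. The analogous parameter for automata is ambiguity, and Stearns and Hunt [19] showed that bounding it reduces containment to counting runs. Even the case of *at most one* faithful assignment escapes the method of [17]. A graph can then be invalid because no assignment exists, so there is no assignment to exhibit as a witness.

All our results on SHACL concern finite graphs and the fragment ZADEC, one of the two largest fragments with decidable satisfiability in [17]. The article makes four contributions.

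- Theorem 1 shows that polynomial identities between assignment counts are decidable, with no restriction on recursion or ambiguity. For example, one can decide whether two documents have equally many faithful assignments on every graph. (Section 4)
- Theorem 2 shows that brave containment of an arbitrary document in one with boundedly many faithful assignments is decidable. If the contained document also has boundedly many assignments once its targets are ignored, its cautious satisfiability and cautious containment are decidable. (Section 5.1)
- Theorem 3 shows that brave containment is undecidable when the containing document may have $n$ faithful assignments on graphs with $n$ nodes. (Section 5.2)
- Theorem 4 shows that a fixed document with boundedly many faithful assignments admits brave validation in polynomial time. Theorem 5 shows that two documents with no common brave-valid graph are separable in polynomial time. So are any two sentences of two-variable logic with counting ($\mathrm C^2$) that have no common finite model. (Section 6)

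The proof of Theorem 1 ends with invariant theory. Its use to compare *finite* sets of tensors on all networks is due to Acuaviva et al. [1] and Cai and Young [5]. SHACL graphs have unbounded degree and distinguished constants, and our main work is to reduce to the finite setting. For Theorems 4 and 5 we combine linear and integer relaxations [4], in an iterated singleton form related to [6, 20], with model constructions for two-variable logics [11, 18]. Separation of $\mathrm C^2$ formulas by formulas of weaker logics, a different problem, is studied in [15].

## 2. Preliminaries

### 2.1. Syntax

A *graph* is a finite set of triples over an infinite set of RDF terms. We write $R(u,v)$ for a triple with predicate $R$, and $\mathsf{isA}$ for `rdf:type`. The paths and constraints of ZADEC are

$$\pi ::= R \mid R^- \mid \pi\cup\pi \mid \pi?$$

$$\psi ::= \top \mid c \mid F \mid s \mid \neg\psi \mid \psi\wedge\psi \mid \exists^{\ge n}\pi.\psi \mid \mathsf{eq}(\pi,R) \mid \mathsf{disj}(\pi,R).$$

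Here $\pi?$ adds the identity to $\pi$, the constraint $c$ holds only at the constant $c$, $F$ is a filter (a fixed set of terms), $s$ is a shape name, and $n\ge1$. The last two constraints say that the sets of $\pi$-successors and $R$-successors are equal or disjoint, respectively. We use $\vee$, $\exists$, $\forall$ and $\exists^{=1}$ as abbreviations.

A *document* $M$ gives each of its shape names $s$ a constraint $\psi_s$, written $s:=\psi_s$, and a set of targets. A target is a constant, the instances of a class, or the subjects or objects of a relation. The set $\mathsf{nodes}(G,M)$ consists of the subjects and objects of $G$ and the target constants of $M$. All documents below belong to ZADEC.

As in [17, Section 6.1], we assume that one can decide whether a Boolean combination of filters is finite, and list its terms if it is. We count these terms among the constants of the input, also when measuring its size. We assume that each fixed filter can be tested in polynomial time.

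### 2.2. Semantics and Ambiguity

An *assignment* $\sigma$ gives every shape name a value in $\{0,\frac12,1\}$ at every node of $\mathsf{nodes}(G,M)$. It is *total* if it avoids $\frac12$. Constraints are evaluated in Kleene's logic: negation is $1-x$ and conjunction is the minimum. The value of $\exists^{\ge n}\pi.\psi$ is the $n$-th largest value of $\psi$ among the $\pi$-successors, or $0$ if there are fewer than $n$.

An assignment is *supported* if every $s$ has the same value as $\psi_s$ at every node. It is *faithful* if, in addition, every shape has value $1$ at all its targets.

We fix one of two modes, admitting either all assignments or only total ones. Unless a mode is named, statements hold in both. Let $a_M(G)$ be the number of faithful assignments, and $b_M(G)$ the number of supported assignments that are not faithful. The semantics of [17] then read as follows:

- $G$ is *brave-valid* for $M$ if $a_M(G)>0$;
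- $G$ is *cautious-valid* for $M$ if $a_M(G)>0$ and $b_M(G)=0$.

Under each semantics, $M$ is *satisfiable* if some graph is valid for it, and $M_1\subseteq M_2$ means that every graph valid for $M_1$ is valid for $M_2$.

**Definition 1.** A document $M$ is *$k$-ambiguous* if $a_M(G)\le k$ for all graphs $G$. It is *strongly $k$-ambiguous* if $a_M(G)+b_M(G)\le k$ for all graphs $G$.

Non-recursive documents are strongly $1$-ambiguous [17, Lemma 2]. For a recursive example, consider a bill of materials in which no assembly mixes metric and non-metric parts. The shape $\mathit{assembly}$ targets the subjects of $\mathsf{part}$.

$$\begin{aligned}
\mathit{metric}&:=(\neg\exists\mathsf{part}.\top\wedge\exists\mathsf{unit}.\mathsf{mm})\vee\exists\mathsf{part}.\mathit{metric}\\
\mathit{assembly}&:=\exists^{\ge2}\mathsf{part}.\top\wedge\forall\mathsf{part}.\exists^{=1}\mathsf{part}^-.\top\wedge(\forall\mathsf{part}.\mathit{metric}\vee\forall\mathsf{part}.\neg\mathit{metric})
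\end{aligned}$$

Let $D$ be the set of nodes where two faithful assignments disagree on $\mathit{metric}$. Every node of $D$ has at least two parts, all in $D$, and no part is shared. Hence $|D|\ge2|D|$, so $D$ is empty and the document is $1$-ambiguous. Finiteness matters here, since the infinite binary tree has two faithful assignments.

No non-recursive ZADEC document has the same brave-valid graphs. Take two tall complete binary trees, one metric and one not, and exchange two subtrees at half height. This destroys validity, but constraints of small nesting depth cannot detect the change.

## 3. From SHACL Documents to Local Systems

In this section we replace documents by a simpler formalism that preserves the number of assignments.

Fix the documents under consideration, with set of constants $C$. All predicates that they do not mention can be merged into one. We represent a graph by a simple graph whose vertices are its nodes and the constants.

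- The *label* $\lambda(v)$ records which constant $v$ is, if any, the filters it satisfies, and the relations $R$ with $R(v,v)$.
- For $u\ne v$, the *colour* $\gamma(u,v)$ is $\{R:R(u,v)\}\cup\{R^-:R(v,u)\}$. The two vertices are adjacent if this set is non-empty.

Let $\Lambda$ and $\Gamma$ be the finite sets of possible labels and non-empty colours. Every label that names no constant is available for infinitely many terms. Thus every labelled and coloured simple graph in which each constant is named exactly once, and $\gamma(v,u)=\gamma(u,v)^-$, represents an RDF graph. Isolated vertices that have no loop and name no constant are ignored. From now on, "graph" refers to this representation.

Given a finite set $Q$ of *states* and a *threshold* $\theta\ge1$, let $\mathcal V=\{0,\dots,\theta\}^{\Gamma\times Q}$ be the set of *views*. It is a commutative monoid under addition truncated at $\theta$, written $\oplus$. For a map $\chi$ from vertices to states, put

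$$\mathsf{view}_\chi(v)(\gamma,q)=\min\bigl(\theta,\ |\{u\neq v:\gamma(v,u)=\gamma,\ \chi(u)=q\}|\bigr).$$

**Definition 2.** A *local system* is a set $A\subseteq\Lambda\times Q\times\mathcal V$. A *solution* on $G$ is a map $\chi$ such that $(\lambda(v),\chi(v),\mathsf{view}_\chi(v))\in A$ for every vertex $v$. The number of solutions is denoted by $Z_A(G)$.

**Lemma 1.** *From a document $M$ one can compute local systems whose solutions on every graph correspond bijectively to the supported and to the faithful assignments, respectively. The assignment at a node is read from its state. Both $|Q|$ and $\theta$ are at most exponential.*

*Proof.* A state is either *idle* or gives a truth value to each shape name and subformula of $M$. For a class target $c$, we include $c$ and $\exists\mathsf{isA}.c$ among the subformulas. Let $\theta\ge 1$ bound all cardinalities in $M$.

The label and view of $v$ determine whether $v\in\mathsf{nodes}(G,M)$, and we require $v$ to be idle exactly when it is not. Every path denotes a union of relations, inverse relations and possibly the identity. Its successors at $v$ are therefore the neighbours of certain colours and, depending on the label, $v$ itself.

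It follows that $A$ can require each subformula other than a shape name to have the value dictated by its evaluation rule. It can also require that $s$ agrees with $\psi_s$ and, for faithful assignments, that targets have value $1$. By induction on subformulas, the values of the shape names determine all states. This gives the bijection. ∎

Two local systems have a *product*, with states $Q\times Q'$ and the larger of the two thresholds. Its views determine those of both factors, so it can impose both conditions. Its solutions are the pairs of solutions.

## 4. Identities between Assignment Counts

We now prove the main theorem.

**Theorem 1.** *Let $M_1,\dots,M_r$ be ZADEC documents, possibly recursive. Let $P$ be an integer polynomial, written as a sum of monomials with unary exponents, and put*

$$f(G)=P\bigl(a_{M_1}(G),b_{M_1}(G),\dots,a_{M_r}(G),b_{M_r}(G)\bigr).$$

*If $f$ is non-zero on some finite graph, then it is non-zero on a graph of at most triply exponential size in the input. Hence it is decidable in 3ExpSpace whether $f$ vanishes on all finite graphs.*

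By Lemma 1 and closure under products, we can write

$$f=\sum_{i=1}^m\alpha_iZ_{A_i},\qquad\alpha_i\in\mathbb Z.$$

After adding unused states and raising thresholds, all $A_i$ have the same $Q$ and $\theta$. The numbers $m$, $|\Lambda|$, $|\Gamma|$, $|Q|$ and $\theta$ are at most exponential. Call $G$ a *witness* if $f(G)\ne0$. We first bound the degrees of a witness, and then its size.

### 4.1. From Arbitrary to Bounded Degree

Put $t=2\theta|Q|+1$ and $K=|Q||\mathcal V|$. The next two lemmas give linear relations satisfied by every $Z_{A_i}$, and hence by $f$. The first eliminates dense subgraphs.

**Lemma 2.** *Let $x_1,\dots,x_t,y_1,\dots,y_t$ be distinct vertices such that all pairs $(x_i,y_j)$ have the same non-empty colour. For $S\subseteq\{1,\dots,t\}$, let $G-S$ be obtained by deleting the edges $x_iy_i$ with $i\in S$. Then*

$$\sum_S(-1)^{|S|}f(G-S)=0.$$

*Proof.* Fix a map $\chi$. At most $\theta|Q|$ of the $x_i$ have a state that occurs at most $\theta$ times among $x_1,\dots,x_t$, and likewise for the $y_i$. So there is an index $i$ such that $\chi(x_i)$ and $\chi(y_i)$ each occur more than $\theta$ times on their side.

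In every $G-S$, the vertex $x_i$ is adjacent to all $y_j$ with $j\ne i$, and at least $\theta$ of these have state $\chi(y_i)$. The edge $x_iy_i$ therefore does not affect the view of $x_i$. By symmetry it does not affect that of $y_i$. Thus $\chi$ is a solution on $G-S$ iff it is one on $G-(S\triangle\{i\})$, and its contributions cancel. ∎

The second relation moves edges between vertices. It resembles the alternating sums used to characterise partition functions in [9].

**Lemma 3.** *Let $v_0,\dots,v_K$ be distinct vertices. Let $U_0,\dots,U_K$ be sets of other vertices, such that each member of $U_i$ is adjacent to $v_i$ and to no other $v_j$. For a permutation $\pi$ of $\{0,\dots,K\}$, obtain $G^\pi$ by moving the edges between $U_i$ and $v_i$ to $v_{\pi(i)}$, keeping their colours. Then*

$$\sum_\pi\operatorname{sgn}(\pi)f(G^\pi)=0.$$

*Proof.* The hypothesis ensures that every $G^\pi$ is simple. Fix $\chi$, and let $w_i\in\mathcal V$ be the contribution of $U_i$ to the view of $v_i$ in $G$. For each $\pi$, two of the $K+1$ pairs $(\chi(v_{\pi(i)}),w_i)$ coincide. Choose the lexicographically first such indices $i<j$, and put $\pi'=\pi\circ(i\,j)$.

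The sequence of pairs is the same for $\pi'$, so $\pi\mapsto\pi'$ is a sign-reversing involution. In passing from $G^\pi$ to $G^{\pi'}$, two vertices of equal state exchange sets of neighbours with equal contributions. No view changes, so the contributions of $\chi$ cancel. ∎

Put $g=t|\Gamma|$, $h=2gK(K+1)$ and $\Delta=h+K+gh^t$. These numbers are at most doubly exponential.

**Lemma 4.** *If there is a witness, there is one with fewer than $h$ vertices of degree at least $\Delta$.*

*Proof.* Fix a linearly ordered vertex set that carries a witness. Among the witnesses on it with fewest edges, choose $G$ so that its sequence of degrees, listed in vertex order, is lexicographically greatest. The configuration of Lemma 2 cannot occur in $G$, since it would yield a witness with fewer edges.

Suppose that $X$ is a set of $h$ vertices of degree at least $\Delta$. Call a vertex outside $X$ *heavy* if it has at least $g$ neighbours in $X$, and *light* otherwise. A heavy vertex is joined in one colour to some $t$ vertices of $X$. For each colour and each $t$-subset of $X$, fewer than $t$ vertices are joined in this way. There are thus at most $gh^t$ heavy vertices, and each $v\in X$ has a set $N_v$ of $K$ light neighbours.

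Draw an arc from $v$ to another vertex $v'\in X$ when $v'$ has a neighbour in $N_v$. All out-degrees are below $gK$. Every subgraph of the underlying undirected graph has average degree below $2gK$, so this graph can be properly coloured with $2gK$ colours. It therefore has an independent set $v_0<\dots<v_K$.

Choose $U_i\subseteq N_{v_i}$ with $|U_i|=i$. These sets satisfy the hypothesis of Lemma 3. If $\pi$ is not the identity and $j$ is the least index it moves, then $\pi^{-1}(j)>j$. So $v_j$ has larger degree in $G^\pi$, all earlier vertices keep their degrees, and the number of edges is unchanged. By the choice of $G$, we have $f(G^\pi)=0$. Lemma 3 now gives $f(G)=0$, a contradiction. ∎

### 4.2. From Bounded Degree to Bounded Size

We begin with the invariant theory that we need. Fix a finite index set $I$, a finite set $E$ of *sorts*, and a copy $V_e$ of $\mathbb C^I$ for each sort $e$. Fix also a finite set of *profiles*. A profile has at most $\Delta$ *ports*, each of which has a sort and is positive or negative.

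For a profile $p$, let $T_p$ be the tensor product with a factor $V_e$ for each positive port of sort $e$ and a factor $V_e^*$ for each negative one. Put $\mathcal T=\bigoplus_pT_p$.

A *network* $W$ is a finite set of vertices $v$ with profiles $p(v)$, together with a perfect matching that joins positive ports to negative ports of the same sort. It defines a polynomial on $\mathcal T$ by

$$P_W(\tau)=\sum_\iota\prod_{v\in W}\tau_{p(v)}(\iota|_v).$$

Here $\iota$ ranges over the maps from matched pairs to $I$, and $\iota|_v$ lists the indices at the ports of $v$. This polynomial is homogeneous of degree $|W|$, and $P_{W\sqcup W'}=P_WP_{W'}$.

**Proposition 1.** *Suppose that every sort is the sort of the only port of some profile. Put $\beta=2\dim(\mathcal T)\,\Delta^{4|E||I|^2}$. Then every $P_W$ is a complex linear combination of products of polynomials $P_{W'}$ with $|W'|\le\beta$.*

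*Proof.* The group $\prod_e\mathrm{GL}(V_e)$ acts on $\mathcal T$, faithfully by the hypothesis. The first fundamental theorem says that the invariant multilinear forms in vectors and covectors of a general linear group are spanned by complete contractions [10, Theorem 5.3.1]. Polarising, and applying this to each factor of the group, shows that the invariant polynomials on $\mathcal T$ are exactly the linear combinations of the $P_W$. See also [5, Theorem 3.4].

Derksen's bound [8, Theorem 1.1 and Proposition 1.2] implies the following. Let a linearly reductive group be defined in $\mathbb C^u$ by equations of degree at most $D$. Let it act with finite kernel on an $n$-dimensional space, by matrices whose entries are polynomials of degree at most $D$. Then its invariant ring is generated in degree at most $\max(2,nD^{2u})$.

Representing each element of $\mathrm{GL}(V_e)$ by a matrix and its inverse, we may take $u=2|E||I|^2$ and $D=\Delta$. The claim follows. ∎

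Constants cannot be duplicated, so $f$ is not itself the value of a network polynomial at a complex point. We account for them, and for the vertices of high degree, by evaluating the polynomials in a larger algebra.

*Proof of Theorem 1.* Take a witness $G$ as in Lemma 4. Let $H$ consist of the constants and the vertices of degree at least $\Delta$. We keep the subgraph on $H$ fixed.

**The remainder as a network.** Since $G-H$ has degrees below $\Delta$, we can give its vertices *shades* in $\{1,\dots,\Delta^2\}$ so that vertices at distance one or two in $G-H$ have different shades. Let a profile consist of:

- a label that names no constant;
- a colour, possibly empty, towards each vertex of $H$;
- a shade $s$;
- a partial map from the other shades to $\Gamma$, with fewer than $\Delta$ entries.

The sorts are the triples $(s,\gamma,s')$ with $s<s'$. An entry $s'\mapsto\gamma$ in a profile of shade $s$ is a positive port of sort $(s,\gamma,s')$ if $s<s'$. Otherwise it is a negative port of sort $(s',\gamma^-,s)$. The hypothesis of Proposition 1 holds.

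Every network $W$ yields a graph $G_W$: turn matched ports into edges and attach the vertices to $H$ as their profiles prescribe. This graph is simple, because edges within $W$ join different shades and a vertex has at most one port for each other shade. The graph $G$ itself is $G_{W_0}$ for some network $W_0$.

**Evaluating $f$.** Let $\mathbb C[\mathcal V^H]$ be the algebra with basis $\mathcal V^H$ and multiplication induced by $\oplus$. Let $B$ be the direct product of copies of this algebra, one for each pair $(i,\eta)$ with $1\le i\le m$ and $\eta:H\to Q$. It is commutative and has dimension $mK^{|H|}$.

Take $I=Q\times Q$, so that the index of an edge specifies the states of its endpoints of lower and higher shade. For a profile $p$ and a state $q$, let $y(p,q)\in\mathcal V^H$ be the contribution of such a vertex to the views of $H$.

We define tensors $\tau_p$ with entries in $B$. Fix indices at the ports of $p$ and a component $(i,\eta)$. They specify the states of all neighbours, and hence a view $w$. This component of the entry is the sum of the basis elements $y(p,q)$ over all states $q$ such that:

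- $q$ is the vertex's own state in every port index;
- $(\lambda,q,w)\in A_i$, where $\lambda$ is the label of $p$.

Expanding the definition, the $(i,\eta)$ component of $P_W(\tau)$ has one term for each $\chi:W\to Q$ such that $\chi\cup\eta$ satisfies $A_i$ at all vertices of $W$. This term is the basis element $\bigoplus_{v\in W}y(p(v),\chi(v))$.

Define a linear map $\varphi:B\to\mathbb C$ as follows. A basis element $y$ of component $(i,\eta)$ is sent to $\alpha_i$ if every $v\in H$ satisfies $A_i$ when $y(v)$ is added to its view under $\eta$ within $H$. Otherwise it is sent to $0$. For every network $W$ we obtain

$$f(G_W)=\varphi\bigl(P_W(\tau)\bigr).$$

**Shrinking the witness.** Let $B_j\subseteq B$ be the span of the products of at most $j$ elements $P_{W'}(\tau)$ with $|W'|\le\beta$. The chain $B_0\subseteq B_1\subseteq\cdots$ is stationary once two consecutive terms agree, and hence from $j=\dim B$ on.

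The polynomial identities of Proposition 1 remain valid in the commutative algebra $B$. Therefore $P_{W_0}(\tau)\in B_{\dim B}$, and $\varphi$ is non-zero on one of the products that span this space. That product is $P_W(\tau)$ for a disjoint union $W$ of at most $\dim B$ networks of size at most $\beta$. Thus $G_W$ is a witness with at most $|H|+\beta\dim B$ vertices.

The numbers $|H|$, $\Delta$ and $|E|$ are at most doubly exponential. Hence the number of profiles, $\dim\mathcal T$, $\beta$ and $\dim B$ are at most triply exponential. To decide whether $f$ vanishes, enumerate all graphs up to the resulting bound and count the assignments on each, reusing space. ∎

## 5. Containment of Recursive Documents

### 5.1. Decidability Results

We first record some consequences that need no bound on ambiguity. When $a_M(G)+b_M(G)>0$, call $a_M(G)/(a_M(G)+b_M(G))$ the *degree of validity* of $G$. Brave validity says that this degree is positive, and cautious validity says that it is $1$.

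**Corollary 1.** *For arbitrary ZADEC documents, it is decidable whether, on all finite graphs:*

1. *two documents have equally many faithful assignments;*
2. *two documents give the same degree of validity whenever both degrees are defined;*
3. *a document has exactly one supported assignment.*

*Proof.* Apply Theorem 1 to $a_{M_1}-a_{M_2}$, to $a_{M_1}b_{M_2}-a_{M_2}b_{M_1}$, and to $a_M+b_M-1$. ∎

Containment asks whether a count can be zero. If the count is bounded, this question also becomes an identity.

**Theorem 2.** *Let $M_1,M_2$ be ZADEC documents, and let $k$ be given in unary. Over finite graphs, with total or with partial assignments, the following are decidable in 3ExpSpace:*

1. *brave containment $M_1\subseteq M_2$, provided that $a_{M_2}(G)\le k$ for every $G$ that is brave-valid for $M_1$, and in particular if $M_2$ is $k$-ambiguous;*
2. *cautious satisfiability of $M_1$, provided that $M_1$ is strongly $k$-ambiguous;*
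3. *cautious containment $M_1\subseteq M_2$, provided that $M_1$ is strongly $k$-ambiguous and $M_2$ is $k$-ambiguous.*

*Each proviso is itself decidable within the same bound.*

*Proof.* Write $a_i,b_i$ for the counts of $M_i$, and put $e(x)=\prod_{j=1}^k(j-x)$. On $\{0,\dots,k\}$, this polynomial is positive at $0$ and zero elsewhere. Consider the functions

$$a_1\,e(a_2),\qquad a_1\,e(b_1),\qquad a_1\,e(b_1)\,\bigl(e(a_2)+b_2\bigr).$$

Under the respective provisos, they are non-zero exactly on the counterexamples to brave containment, the cautious-valid graphs of $M_1$, and the counterexamples to cautious containment. Theorem 1 applies to each.

A natural number $x$ is at most $k$ iff $x\,e(x)=0$. The provisos are therefore identities too. For instance, the first is $a_1a_2\,e(a_2)=0$. ∎

For decidability it is enough to know that a bound exists, since we can test $k=1,2,\dots$ until the proviso holds. The first problem is coNExpTime-hard. Taking $M_2$ unsatisfiable gives the complement of finite satisfiability, and the latter is NExpTime-complete for ZADEC [17, Section 7.1].

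### 5.2. Undecidability Results

The reduction in [16] lets the containing document guess evidence that a graph is not a grid. Its guesses range over sets of nodes. We adapt that idea so that only one node is chosen freely.

**Theorem 3.** *Containment $M_1\subseteq M_2$ of ZADEC documents over finite graphs is undecidable under the brave-partial, brave-total and cautious-total semantics. This holds even when $M_1$ is non-recursive and $M_2$ has at most $n$ faithful assignments on every graph with $n$ nodes.*

*Proof.* It is undecidable whether a finite set of tiles, with horizontal and vertical matching rules, tiles some torus [12]. Take a constant for each tile and a further constant $c$. Abbreviate $\exists\mathsf{isA}.c$ by $\mathit{Cell}$.

The non-recursive document $M_1$ uses the node target $c$ to require that a cell exists. It uses the class target $c$ to require that each cell:

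- is an instance of exactly one tile;
- has exactly one $H$-successor and exactly one $V$-successor;
- has cells with matching tiles as these successors.

The document $M_2$ has the following shapes. Its only target is the node $c$, for the shape $s$.

$$\begin{aligned}
p&:=p\wedge\mathit{Cell},\qquad q:=q\wedge\mathit{Cell},\qquad z:=\neg z\wedge c\wedge\neg s,\\
s&:=\exists^{=1}\mathsf{isA}^-.p\ \wedge\ \exists^{=1}\mathsf{isA}^-.q\\
&\qquad\wedge\ \exists\mathsf{isA}^-.\bigl(p\wedge\exists H.\exists V.\top\wedge\forall H.\forall V.q\wedge\forall V.\forall H.\neg q\bigr).
\end{aligned}$$

In a faithful assignment, each of $p$ and $q$ is $1$ at one cell and $0$ at all other nodes. The position of $p$ determines that of $q$, and together they determine $s$ and $z$. Hence $a_{M_2}(G)\le n$. For total assignments, the equation for $z$ forces $s$ to hold at $c$. In that mode $b_{M_2}=0$, so brave and cautious validity coincide.

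On a graph valid for $M_1$, the relations $H$ and $V$ are functions on the cells. The graph is valid for $M_2$ iff they fail to commute at some cell. A tiled torus is therefore a counterexample to containment.

Conversely, take a counterexample and a cell $x$. By finiteness there are $l,r\ge1$ with $H^{l+r}=H^l$ and $V^{l+r}=V^l$ on the cells. Since $H$ and $V$ commute, the tiles of the cells $H^{l+i}V^{l+j}(x)$ tile the $r\times r$ torus. ∎

## 6. Validation of Recursive Documents

Knowing that a problem has few solutions does not usually help to find one. Here it does, because the bound holds on *every* finite graph. We define a relaxation that can be tested in polynomial time, and show that if it succeeds on one graph, then a true solution exists on some other graph.

### 6.1. A Linear Relaxation

We first turn counting into a condition on pairs of vertices. The empty colour is treated like any other, and we assume that graphs have at least two vertices. Smaller graphs can be handled directly.

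**Definition 3.** A *pointer system* $\Phi$ has finitely many *types*, each with a label and a finite set of *pointers*. It also has a set of *allowed* tuples $(t,I,\gamma,J,t')$, where $\gamma$ is a colour and $I,J$ are sets of pointers of the types $t,t'$. A tuple is allowed iff its reverse $(t',J,\gamma^-,I,t)$ is.

A *value* at a vertex $u$ is a type with label $\lambda(u)$, together with a map from its pointers to the other vertices. Values of types $t,t'$ at distinct vertices $u,v$ are *compatible* if $(t,I,\gamma(u,v),J,t')$ is allowed, where $I$ is the set of pointers from $u$ to $v$, and $J$ the set from $v$ to $u$. A *run* is a choice of pairwise compatible values at all vertices.

A local system $A$ gives a pointer system. Its types are the triples $(\lambda,q,w)\in A$, with $w(\gamma,q')$ pointers of kind $(\gamma,q')$ for each $\gamma\in\Gamma$ and $q'\in Q$. A tuple is allowed if one of the following holds at each end, where $q'$ is the state at the other end:

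- $\gamma$ and $I$ are empty;
- $I$ consists of one pointer of kind $(\gamma,q')$;
- $\gamma$ is non-empty, $I$ is empty, and $w(\gamma,q')=\theta$.

The state maps of the runs are exactly the solutions of $A$.

Pointer systems also have products. A product type is a pair of types with equal labels and carries the pointers of both. A tuple is allowed if both its projections are.

An *atom* is a set $\{(u,x),(v,y)\}$ of compatible values at distinct vertices. For a set $L$ of atoms, let $L(u)$ be the set of values at $u$ that occur in $L$. The linear system $\mathcal E(L)$ has an unknown $z_\alpha$ for each $\alpha\in L$ and an unknown $z_{u,x}$ for each value $x$ at each vertex $u$. Its equations, for all $u$, $x$ and $v\ne u$, are

$$\sum_{x'}z_{u,x'}=1,\qquad\sum_{y\,:\,\{(u,x),(v,y)\}\in L}z_{\{(u,x),(v,y)\}}=z_{u,x}.$$

**Definition 4.** A set $L$ is *$0$-consistent* if $\mathcal E(L)$ has a non-negative rational solution and also an integer solution. It is *$(\ell+1)$-consistent* if it is $0$-consistent and, for each atom $\{(u,x),(v,y)\}\in L$, some $\ell$-consistent $L'\subseteq L$ has $L'(u)=\{x\}$ and $L'(v)=\{y\}$.

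**Lemma 5.** *Fix a pointer system and a level $\ell$.*

1. *The atoms of a run form an $\ell$-consistent set.*
2. *Whether a set of atoms has an $\ell$-consistent subset is decidable in time polynomial in the graph.*
3. *If $L$ and $L'$ are $\ell$-consistent for two systems on the same graph, then so is the set of product atoms whose projections lie in $L$ and $L'$.*

*Proof.* The first claim is immediate.

For the second, there are polynomially many atoms, and both linear programs and linear equations over $\mathbb Z$ are solvable in polynomial time. A superset of a $0$-consistent set is $0$-consistent, by extending solutions with zeros. This settles level $0$.

For level $\ell+1$, repeatedly delete an atom if discarding all other values at its two vertices leaves no $\ell$-consistent subset. No atom of an $(\ell+1)$-consistent subset is ever deleted. The set that remains is $(\ell+1)$-consistent iff it is $0$-consistent.

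For the third claim, multiplying corresponding unknowns of two solutions gives a solution for the product. This preserves non-negativity and integrality. Induction on $\ell$ completes the proof. ∎

### 6.2. From Consistent Sets to Finite Graphs

**Lemma 6.** *Given a pointer system $\Phi$ and a number $r$, one can compute a level $\ell$ with the following property. Let $L_0$ be $\ell$-consistent on $G$, and let $P_0$ be a set of at most $r$ vertices that includes the constants. Then some finite graph, whose vertex set includes $P_0$, has a run that gives each $v\in P_0$ the type of a value in $L_0(v)$.*

*Proof.* Let $d\ge1$ bound the number of pointers of a type. We work with pairs $(L,P)$, starting from $(L_0,\emptyset)$. A *step* chooses an atom of $L$, replaces $L$ by a subset as in Definition 4, and adds the two vertices of the atom to $P$. Each step lowers the consistency level by one.

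The vertices of $P$ are *pinned*. Each has a single value. In every solution of $\mathcal E(L)$, these values and the atoms between them have weight $1$. In particular, they are pairwise compatible.

**Outlines and links.** We use the following notions relative to $(L,P)$.

- A type is *common* if it is the type of a value in $L(u)$ for some $u\notin P$. A *king* is a pinned vertex whose type is not common.
- The pointers of a value split into *blocks* according to their targets. For $u\notin P$, the *outline* of a value in $L(u)$ records its type, its blocks, and which blocks lead to kings.
- A *socket* is an outline together with one of its blocks that does not lead to a king.

Consider an atom $\{(u,x),(v,y)\}\in L$ with $u\notin P$, in which $x$ points to $v$ through a socket $s$.

- If $y$ does not point to $u$, the atom realises the *one-way link* $(s,\gamma(u,v),t)$, where $t$ is the type of $y$. This type is common.
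- If $v\notin P$ and $y$ points to $u$ through a socket $s'$, the atom realises the *two-way link* $(s,\gamma(u,v),s')$, which we identify with its reverse.

An atom realises at most one link. Let $S$ be the set of outlines and links that occur.

A step can only shrink the set of common types. If this set is unchanged, then the kings are unchanged and $S$ can only shrink. Define the *rank* as the pair consisting of the number of common types and $|S|$, ordered lexicographically. It never increases. While it stays constant, so do the common types, the kings and $S$. Let $R$ bound the number of ranks and let $m$ bound $|S|$. Both can be computed from $\Phi$.

Associate with $S$ a matrix $\mathbf N$ whose columns are indexed by $S$. It has one row for each socket $s$ of each outline $o\in S$, given by

$$(\mathbf Nn)_s=n_o-\sum_{\text{links }e\in S}\mu(s,e)\,n_e,$$

where $\mu(s,e)\in\{0,1,2\}$ counts the occurrences of $s$ in $e$. Only finitely many such matrices are possible. We can therefore compute an integer $\kappa$ such that every solvable rational system $\mathbf Nn=\delta$ has a rational solution with $\|n\|_\infty\le\kappa\|\delta\|_1$. Put

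$$D(\rho)=2\kappa d\rho+4d+2,\qquad g(\rho)=2d\rho+mD(\rho),$$

$$r_0=r,\qquad r_{i+1}=r_i+g(r_i),\qquad\ell=r_R.$$

**Stabilising the rank.** Pin $P_0$ in at most $r$ steps. Then, for $i=0,1,\dots$, perform a sequence of at most $g(r_i)$ steps that lowers the rank, and stop if there is none. We stop at some $i<R$. Put $\rho=r_i$ and $D=D(\rho)$. The resulting pair $(L,P)$ has $|P|\le2\rho$. Another $g(\rho)$ steps are available, and no such steps change the rank. From now on, $P$ and $S$ refer to this pair.

Let $W$ be the set of vertices outside $P$ to which $P$ points, so that $|W|\le2d\rho$. Pin the vertices of $W$. Then, for each member of $S$, perform $D$ successive steps, each on an atom in which that member currently occurs. This is possible because the rank does not change. Each such step pins a previously unpinned vertex carrying the outline or socket in question, so the $D$ occurrences are distinct. Let $L^*$ be the resulting set.

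**Solving the counting equations.** A solution $z$ of $\mathcal E(L^*)$ defines a vector $n\in\mathbb Q^S$. The entry $n_o$ is the total weight of the values with outline $o$ at vertices outside $P$. The entry $n_e$ is the total weight of the atoms that realise $e$ relative to $P$.

Let $\delta_s$ count the pairs $(u,v)\in W\times P$ such that $v$ points to $u$ and $u$ points to $v$ through $s$. These vertices are pinned, so $\delta$ does not depend on $z$. Moreover, $\|\delta\|_1\le2d\rho$. We claim that

$$\mathbf Nn=\delta.\tag{1}$$

Indeed, fix a socket $s$ of an outline $o$. Expand each term $z_{u,x}$ of $n_o$ by the equation for the vertex $v$ to which $s$ leads. Each resulting atom either realises a link containing $s$, or has $v\in P$ pointing back to $u$. An atom that realises $e$ appears $\mu(s,e)$ times. The atoms of the second kind have weight $1$ and are counted by $\delta_s$. This proves (1).

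A non-negative $z$ gives a solution of (1) whose entries are all at least $D$. Subtracting a solution of norm at most $2\kappa d\rho$ gives a strictly positive vector in the kernel of $\mathbf N$, which we scale to be integral. An integer $z$ gives an integer solution of (1). By adding a multiple of the kernel vector, we obtain an integer solution $n$ whose entries are all as large as we wish.

**Building the graph.** Let $U$ be a set, disjoint from $P$, with $n_o$ vertices of each outline $o$. Include the vertices of $W$ among them, with their pinned outlines. The new graph has vertex set $P\cup U$, and types determine labels. Common types name no constant, so each constant is named exactly once.

It remains to choose an allowed tuple for every pair of vertices, so that each pointer is used exactly once. We do so in four stages. The treatment of kings and the cyclic partition in the third stage follow [11].

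1. Keep the tuples of all pairs within $P$. Keep also those of the pairs $(v,u)\in P\times W$ where $v$ is a king or points to $u$. For each $u\in U\setminus W$, choose a pinned vertex outside $P\cup W$ with the same outline, and copy its tuples with the kings. No king points to that vertex. This stage uses all pointers of $P$, all blocks that lead to kings, and $\delta_s$ occurrences of each socket $s$.

2. By (1), the remaining sockets can be distributed among $n_e$ copies of each link $e$. The two-way copies form a multigraph on $U$ of degree at most $d$. We make it simple by switching two copies $(u,v),(u',v')$ of the same link to $(u,v'),(u',v)$. First, switch each loop with a copy that avoids its vertex, which reduces the number of loops. Next, switch a parallel edge with a copy whose endpoints are at distance at least two from both of its own. This creates no loop and increases the number of adjacent pairs. Suitable copies exist when all $n_e>2d(d+1)$, so the process ends with a simple graph. Give each edge the tuple of its link.

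3. Split $U$ into parts $U_0,U_1,U_2$, each containing at least $d$ vertices of every common type. For each one-way copy $(s,\gamma,t)$ at a vertex $u\in U_i$, choose a vertex of type $t$ in $U_{(i+1)\bmod3}$ to which $u$ does not yet point. This pair has no tuple yet. Give it the tuple of the link.

4. Every remaining pair has two common types $t,t'$. Since $D\ge4d+2$, the pinned vertices include disjoint sets of $2d+1$ vertices of types $t$ and $t'$, respectively. There are $(2d+1)^2$ pairs between these sets and at most $2d(2d+1)$ pointers. Some pair carries no pointer, so some tuple $(t,\emptyset,\gamma,\emptyset,t')$ is allowed. Use it for the remaining pair.

The chosen tuples define the colours of a finite graph and a run on it. The vertices of $P_0$ keep their pinned types. ∎

### 6.3. Tractability Results

**Theorem 4.** *Fix a ZADEC document $M$. If $M$ is $k$-ambiguous over finite graphs for some $k$, then its faithful assignments on a given graph can be listed in polynomial time. If it is strongly $k$-ambiguous, so can its supported assignments. Brave validation in the first case, and cautious validation in the second, are therefore in PTime.*

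*Proof.* Take the relevant local system from Lemma 1. It has at most $k$ solutions on every graph. Let $\Phi$ be its pointer system. Obtain $\ell$ from Lemma 6 for the product of $k+1$ copies of $\Phi$ and for $r=|C|+(k+1)^2$.

Order the vertices of the input graph. Call a map $\eta$ from the first $i$ vertices to states *viable* if the atoms whose states respect $\eta$ include an $\ell$-consistent set. By Lemma 5, this can be tested in polynomial time, and restrictions of solutions are viable.

For each $i$ there are at most $k$ viable maps. Otherwise, take $k+1$ of them. Let $P_0$ consist of the constants and, for each two of the maps, a vertex where they differ. The product of their consistent sets is $\ell$-consistent. Lemma 6 then gives a graph with $k+1$ runs of $\Phi$ whose state maps are pairwise different on $P_0$. This contradicts the bound.

We can thus extend the viable maps one vertex at a time, testing at most $k|Q|$ candidates for each vertex. At the end, we check directly which of the surviving maps are solutions. ∎

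The same lemma has a consequence that does not mention ambiguity. An algorithm *separates* two classes if it accepts every member of the first and rejects every member of the second. Multiplying relaxed solutions to obtain such an algorithm is a familiar idea from feasible interpolation in proof complexity (see, e.g., [13]).

**Theorem 5.** *In each of the following cases, the two classes are separated by a polynomial-time algorithm:*

1. *the classes of brave-valid finite graphs of two fixed ZADEC documents, if these classes are disjoint;*
2. *the classes of reducts, to the shared vocabulary, of the finite models of two fixed $\mathrm C^2$ sentences over unary and binary relations, if the sentences have no common finite model.*

*Proof.* Suppose that no graph has runs of both $\Phi_1$ and $\Phi_2$. Obtain $\ell$ from Lemma 6 for their product and $r=|C|$. Accept a graph iff it has an $\ell$-consistent set for $\Phi_1$. Every graph with a run of $\Phi_1$ is accepted. If an accepted graph had a run of $\Phi_2$, Lemma 5 would give an $\ell$-consistent set for the product. Lemma 6 would then give a graph with runs of both systems. This proves the first case.

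For the second case, take no constants and regard all pairs of distinct elements as adjacent, coloured by their atomic types. Let states record the truth values of the subformulas with at most one free variable. As in Lemma 1, each sentence gives a local system that has a solution exactly on its models.

Convert this into a pointer system and forget the unshared symbols in labels and colours, allowing a tuple whenever one of its expansions was allowed. Expansions can be chosen independently for different pairs. The resulting system therefore has a run exactly on the reducts. The two classes of reducts are disjoint, so the preceding argument applies. ∎

In particular, if a class of finite structures and its complement are both definable in $\mathrm C^2$ with auxiliary relations, then the class is in PTime. Bipartite perfect matching is an example, with violations of Hall's condition defining the complement. For full first-order logic, the same statement would imply $\mathrm{NP}\cap\mathrm{coNP}=\mathrm P$, by Fagin's theorem.

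## 6. Conclusion

We have studied recursive SHACL through the number of its assignments, over finite graphs and in the fragment ZADEC. Polynomial identities between these numbers are decidable for all documents. A constant bound on the faithful assignments of a document makes brave containment in it decidable and its brave validation polynomial. The cautious problems behave in the same way under the additional bounds stated in Theorems 2 and 4. A linear bound is not enough for brave containment.

The algorithms are not yet practical. The complexity of brave containment lies between coNExpTime and 3ExpSpace, and the exponent of the validation algorithm depends on the document. We can decide $k$-ambiguity for each $k$, but we do not know whether the existence of a bound is decidable. It also remains open whether Theorem 1 survives the addition of transitive paths under plain existential quantifiers.
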